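# Elliptic Control by the Smoothed Exact Penalty: Sharp Orders and Mesh Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

*Grossmann, Kunz and Meischner proved the error bound $O(s^{1/2})$ for Kaplan's smoothed exact penalty in a planar elliptic problem with control bounds. Their computations suggested $O(s)$ with mesh independent constants. We show that this fails for every Lipschitz bound that is partly active: the $L_2$ error of the control is at least $cs|\ln s|^{1/2}$. For a sufficiently large penalty weight $\delta$ the worst-case order is exactly $2/3$. We also find the leading term of the penalty error for linear finite elements with quadrature on quasi-uniform meshes of a convex polygon. For a Lipschitz bound, a sufficiently large weight and a target with an arbitrarily small random perturbation, the squared error is $(\delta M/3+o(1))\,s^2|\ln(s+h^3)|$ in probability. The number $M$ is positive if the bound is partly active, and it depends neither on the meshes nor on the quadrature rule.*

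**AMS subject classifications:** 49K20, 49M25, 65K10, 65N30

**Keywords:** Optimal control, smoothed exact penalty, control reduction, lower bound, mesh dependence.

## 1 Problem and Optimality Conditions

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with boundary $\Gamma$, let $q,b\in L_\infty(\Omega)$ and let $\alpha>0$. Our subject is the accuracy of penalty methods for

$$
\begin{aligned}
&\frac12\int_\Omega(y-q)^2+\frac\alpha2\int_\Omega u^2\to\min!\\
\text{s.t. }\ &-\Delta y=u\ \text{ in }\Omega,\qquad y+\frac{\partial y}{\partial n}=0\ \text{ on }\Gamma,\qquad u\le b\ \text{ a.e. in }\Omega .
\end{aligned}\tag{1}
$$

The bound is replaced by the term $\int_\Omega\phi(u-b,s)$ in the objective, where $s>0$ and $\partial_t\phi(t,s)=\psi(t/s)$. Throughout, $\psi:\mathbb R\to[0,\infty)$ is continuous, nondecreasing and of at most linear growth, with $\psi(-\infty)=0$. We write $\bar u$ for the optimal control, $\bar\lambda$ for the multiplier of the bound and $u(s)$ for the penalized control. The bound is called *partly active* if $\bar\lambda\ne0$ and $\bar u\ne b$ as elements of $L_2(\Omega)$.

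Grossmann, Kunz and Meischner [6] proved $\|u(s)-\bar u\|_{L_2}=O(s^{1/2})$ for the quadratic penalty $\psi(t)=[t]_+$. For $\delta>\|\bar\lambda\|_\infty$ they proved the same estimate for Kaplan's smoothed exact penalty (see [5]),

$$
\phi(t,s)=\delta\big(t+\sqrt{t^2+s^2}\big),\qquad \psi(t)=\delta\Big(1+\frac t{\sqrt{1+t^2}}\Big).\tag{2}
$$

In Remarks 2 and 3 of [6] they report first order convergence with mesh independent constants for both methods, and leave the proof to later work. First order is known for nondegenerate finite dimensional problems [9]. Grossmann and Winkler [7, 8] established mesh independence for the quadratic penalty. For (2) we know of no improvement of the order $1/2$ for problem (1).

Section 2 shows that the worst-case order of (2) is $2/3$ when $2\delta\ge\|\bar\lambda\|_\infty$, and that first order is impossible for partly active Lipschitz bounds. Section 3 disproves the mesh independent first order estimate for such bounds on polygons. Its main result, Theorem 5, gives the exact joint asymptotics in $s$ and the mesh size for randomly perturbed targets and $2\delta>\|\bar\lambda\|_\infty$. Section 4 shows that the first test problem of [6] is itself a counterexample for all small $\alpha$. State constraints are not considered.

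Let $(\cdot,\cdot)$ and $\|\cdot\|$ belong to $L_2(\Omega)$, and let $\|\cdot\|_C$ be the maximum norm on $\bar\Omega$. Put
$$a(y,v):=\int_\Omega\nabla y\cdot\nabla v+\int_\Gamma yv,$$
and define $Sf\in H^1(\Omega)$ by $a(Sf,v)=(f,v)$ for all $v\in H^1(\Omega)$. The operator $S$ is self-adjoint in $L_2(\Omega)$. By convexity it is bounded from $L_2(\Omega)$ into $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$, see [4].

To include discrete problems we use a slightly wider setting. Let $\mu$ be a Borel measure on $\bar\Omega$ of mass $|\Omega|$, with $b\in L_\infty(\mu)$, and let $\|\cdot\|_p$ be the norm of $L_p(\mu)$. Let $G:L_2(\Omega)\to C(\bar\Omega)$ be linear with $\|Gf\|_C\le\kappa\|f\|$. Define $G^*$ by $(G^*u,f)=\int u\,Gf\,d\mu$, so that $\|G^*u\|\le\kappa\|u\|_1$, and put $K:=GG^*$. The problem

$$
\hat J(u):=\frac12\|G^*u-q\|^2+\frac\alpha2\|u\|_2^2\to\min!\qquad\text{s.t. } u\le b\quad\mu\text{-a.e.}\tag{3}
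$$

is (1) when $\mu=dx$ and $G=S$. By strong convexity, (3) has a unique solution $\bar u$, and $\hat J(u)+\int\phi(u-b,s)\,d\mu$ has a unique minimizer $u(s)$.

Let $\pi_s$ be the inverse of $t\mapsto\alpha t+\psi(t/s)$, and let $\pi_0(z):=\min\{z,0\}/\alpha$. The difference quotients of these functions lie in $[0,1/\alpha]$. With the switching function
$$w:=G(q-G^*\bar u)-\alpha b,$$
the necessary and sufficient optimality conditions are

$$
\bar u=b+\pi_0(w),\qquad\bar\lambda=[w]_+,\qquad u(s)=b+\pi_s\big(w-K(u(s)-\bar u)\big).\tag{4}
$$

Thus the bound is partly active exactly when $w$ takes both signs on sets of positive measure. We set

$$
m(\varepsilon):=\mu\{0\le w<\varepsilon\},\qquad A:=\sup_{\varepsilon>0}\varepsilon^{-1}\mu\{|w|<\varepsilon\}.\tag{5}
$$

In particular $m(\varepsilon)=0$ for $\varepsilon\le0$.

## 2 Exact Orders in a General Class of Penalties

Unless a statement refers to (1), it holds in the setting (3).

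**Lemma 1** *Let $e,r\in L_2(\mu)$ satisfy $e+DKe=r$ with a measurable function $0\le D\le1/\alpha$. With $C_0:=1+\kappa^2|\Omega|/\alpha$ we have*
$$\|Ke\|_C\le\kappa^2\min\{\|e\|_1,\|r\|_1\},\qquad C_0^{-1}\|r\|_p\le\|e\|_p\le C_0\|r\|_p\quad(1\le p\le\infty).$$

**Proof:** Multiplying by $Ke$ and integrating gives
$$\|G^*e\|^2+\int D(Ke)^2d\mu=(G^*r,G^*e).$$
Hence $\|G^*e\|\le\|G^*r\|$, and the first estimate follows. The second follows from the first, from $|e-r|\le\|Ke\|_C/\alpha$ and from Hölder's inequality. ■

By (4), the lemma applies to $e=u(s)-\bar u$ and
$$r_s:=\pi_s(w)-\pi_0(w),$$
with $D$ a difference quotient of $\pi_s$. Therefore

$$
C_0^{-1}\|r_s\|_p\le\|u(s)-\bar u\|_p\le C_0\|r_s\|_p,\qquad\|u(s)-\bar u-r_s\|_\infty\le\frac{\kappa^2}\alpha\|r_s\|_1.\tag{6}
$$

The definition of $\pi_s$ gives, for $\tau\ge0$,

$$
r_s<-s\tau\iff w<\psi(-\tau)-\alpha s\tau\qquad\text{where }w\ge0,\tag{7}
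$$

$$
\alpha r_s=-\psi\big((w/\alpha+r_s)/s\big)\le0\qquad\text{where }w\le0.\tag{8}
$$

For the function (2) we have $\psi(-\tau)=\delta/(1+\tau^2+\tau\sqrt{1+\tau^2})$, so

$$
\frac\delta{2+2\tau^2}\le\psi(-\tau)\le\frac\delta{2\tau^2}\qquad(\tau>0).\tag{9}
$$

The error is governed by the quantity
$$I(s):=\int_0^\infty2\tau\,m\big(\psi(-\tau)-\alpha s\tau\big)\,d\tau .$$

**Lemma 2** *(i) We always have $\|u(s)-\bar u\|_2\ge C_0^{-1}s\,I(s)^{1/2}$.*

*(ii) Let $A\le L<\infty$, let $w\le\psi(\tau_0)$ for some $\tau_0\ge0$, and let $\tau^2\psi(-\tau)$ be bounded for $\tau>0$. Then*
$$\|u(s)-\bar u\|_2=s\,I(s)^{1/2}+O(s),\qquad\|u(s)-\bar u\|_{3/2}=O(s).$$

*(iii) If, in addition, $\psi$ is given by (2), then*
$$I(s)=\frac\delta2\int_{s^{2/3}}^1\frac{m(\varepsilon)}{\varepsilon^2}\,d\varepsilon+O(1).$$

*For $0<s\le1$ the constants depend only on $\alpha,\kappa,|\Omega|,\psi,\tau_0$ and $L$.*

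**Proof:** Let $\hat r:=[-r_s]_+$ on $\{w\ge0\}$ and $\hat r:=0$ elsewhere. By (7),
$$\|\hat r\|_p^p=s^p\int_0^\infty p\tau^{p-1}m\big(\psi(-\tau)-\alpha s\tau\big)\,d\tau .$$
Thus $\|\hat r\|_2=sI(s)^{1/2}$, and (6) gives (i).

Under the assumptions of (ii), the factor $m(\dots)$ is at most $C\min\{1,\tau^{-2}\}$, so $\|\hat r\|_{3/2}\le Cs$. Also $[r_s]_+\le\tau_0s$. On $\{w<0\}$, equation (8) gives $|r_s|\le Cs^2(|w|/\alpha+|r_s|)^{-2}$, and hence $|r_s|\le C\min\{s^{2/3},s^2w^{-2}\}$. Since $A\le L$,
$$\int_{\{w<0\}}r_s^2\,d\mu\le\int_0^{Cs^{2/3}}2t\cdot CLs\,t^{-1/2}\,dt\le Cs^2 .$$
Consequently $\|r_s+\hat r\|_2\le Cs$ and $\|r_s\|_{3/2}\le Cs$. Now (6) proves (ii).

For (iii) put $\tau:=\hat r/s$, so that $I(s)=\int\tau^2d\mu$. Where $0\le w\le\delta=\psi(0)$ we have $\psi(-\tau)=w+\alpha s\tau$. There (9) yields
$$\tau\le Cs^{-1/3},\qquad 0\le\frac\delta{2(w+\alpha s\tau)}-\tau^2\le1 .$$
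Where $w>\delta$ we have $\tau=0$. In both cases,
$$\Big|\tau^2-\frac\delta{2w}\Big|\le1+Cs^{2/3}w^{-2}\qquad\text{on }\{w>0\}.$$
The assumption $A\le L$ gives $\int_{\{w\ge s^{2/3}\}}w^{-2}d\mu\le2Ls^{-2/3}$ and $m(s^{2/3})\le Ls^{2/3}$. Hence
$$I(s)=\frac\delta2\int_{\{w\ge0\}}\frac{d\mu}{\max\{w,s^{2/3}\}}+O(1)=\frac\delta2\int_{s^{2/3}}^\infty\frac{m(\varepsilon)}{\varepsilon^2}\,d\varepsilon+O(1).$$
The part of the last integral over $(1,\infty)$ is at most $|\Omega|$. ■

**Lemma 3** *In problem (1), let $b$ be locally Lipschitz and partly active. Then there are $c_0,\varepsilon_0>0$ with*

$$
|\{\varepsilon_1<w<\varepsilon_2\}|\ge c_0(\varepsilon_2-\varepsilon_1)\qquad\text{for }0\le\varepsilon_1<\varepsilon_2\le\varepsilon_0 .\tag{10}
$$

**Proof:** Since $q-S\bar u$ is bounded, interior regularity shows that $w$ is locally Lipschitz. It takes both signs. By convexity, $\Omega$ contains a closed rectangle with $w<0$ on one side and $w\ge\varepsilon_0>0$ on the opposite side.

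Consider the segments that join these sides perpendicularly. On each of them, $w$ maps the set $\{\varepsilon_1<w<\varepsilon_2\}$ onto $(\varepsilon_1,\varepsilon_2)$. The length of this set is therefore at least $\varepsilon_2-\varepsilon_1$ divided by the Lipschitz constant of $w$ on the rectangle. Integration over the segments gives (10). ■

**Theorem 1** *In problem (1), let $b$ be locally Lipschitz and partly active. If*
$$\int_0^\infty\tau\,\psi(-\tau)\,d\tau=\infty,$$
*then $\|u(s)-\bar u\|/s\to\infty$ as $s\to0+$. If the integral is finite, $A<\infty$ and $\sup\psi>\|\bar\lambda\|_\infty$, then $\|u(s)-\bar u\|=O(s)$.*

**Proof:** The function $m$ is nondecreasing and left continuous. Hence $I(s)$ increases to $\int_0^\infty2\tau\,m(\psi(-\tau))\,d\tau$ as $s\to0+$. Moreover,
$$c_0\min\{\varepsilon,\varepsilon_0\}\le m(\varepsilon)\le A\varepsilon\qquad(\varepsilon>0).$$
The first claim now follows from Lemma 2(i). The second follows from Lemma 2(ii), which applies because $\tau^2\psi(-\tau)\le\int_0^\tau2t\,\psi(-t)\,dt$. ■

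By (9), the integral diverges logarithmically for Kaplan's function. The next two theorems quantify the loss.

**Theorem 2** *Let $\psi$ be given by (2). If $2\delta\ge\|\bar\lambda\|_\infty$, then*
$$\|u(s)-\bar u\|_\infty\le C_0\Big(\frac\delta{2\alpha}\Big)^{1/3}s^{2/3}\qquad\forall s>0 .$$
*If $\mu\{w=0\}>0$, then $\|u(s)-\bar u\|_2\ge cs^{2/3}$ for some $c>0$ and all small $s$. If $2\delta<\|\bar\lambda\|_\infty$, then $u(s)$ does not converge to $\bar u$ in $L_2(\mu)$.*

**Proof:** Let $\rho_s>0$ solve $\alpha\rho_s=\psi(-\rho_s/s)$. By (9), $\rho_s^3\le\delta s^2/(2\alpha)$. It follows that $\psi(-\rho_s/s)\to0$, so $\rho_s/s\to\infty$. Then (9) gives $\rho_s^3\sim\delta s^2/(2\alpha)$.

We have $\pi_s(0)=-\rho_s$. Since $\psi(t)+\psi(-t)=2\delta$, we also have $\pi_s(2\delta)=\rho_s$. The function $\pi_s-\pi_0$ is nonpositive and nonincreasing on $(-\infty,0]$, and nondecreasing on $[0,\infty)$. Thus $|r_s|\le\rho_s$ where $w\le2\delta$, with equality where $w=0$. Where $w>2\delta$ we have $r_s\ge(w-2\delta)/\alpha$. All three claims follow from (6). ■

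**Theorem 3** *Consider problem (1) with the penalty (2).*

*(i) Let $b$ be locally Lipschitz and partly active. For every $\delta>0$ there is $c>0$ such that*
$$\|u(s)-\bar u\|\ge c\,s|\ln s|^{1/2}\qquad\text{for all small }s.$$

*(ii) Let $2\delta>\|\bar\lambda\|_\infty$, $A<\infty$ and $m(\varepsilon)/\varepsilon\to M$ as $\varepsilon\to0+$. Then*
$$\lim_{s\to0+}\frac{\|u(s)-\bar u\|^2}{s^2|\ln s|}=\frac{\delta M}3,\qquad\|Su(s)-S\bar u\|_{H^1}=O(s).$$

**Proof:** For $1\le\tau\le(\delta/(8\alpha s))^{1/3}$, estimate (9) gives $\psi(-\tau)-\alpha s\tau\ge\delta/(8\tau^2)$. Suppose that $m(\varepsilon)\ge c_1\varepsilon$ on $[\varepsilon_1,\varepsilon_0]$. Then the integrand of $I(s)$ is at least $c_1\delta/(4\tau)$ on an interval of the form $C\le\tau\le c(s+\varepsilon_1)^{-1/3}$. Therefore

$$
m(\varepsilon)\ge c_1\varepsilon\ \text{ on }[\varepsilon_1,\varepsilon_0]\quad\Longrightarrow\quad I(s)\ge c\,|\ln(s+\varepsilon_1)|\ \text{ for small }s+\varepsilon_1,\tag{11}
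$$

with constants depending only on $c_1,\varepsilon_0,\alpha,\delta$. Lemma 3 allows $\varepsilon_1=0$, and Lemma 2(i) gives (i).

Part (ii) follows from Lemma 2(ii), (iii) and the boundedness of $S:L_{3/2}(\Omega)\to H^1(\Omega)$. ■

**Remark 1** Conditions like $A<\infty$ are familiar from the analysis of semismooth Newton and interior point methods, see Ulbrich [15] and Schiela and Weiser [14]. Comparing a penalty path with a smoothed projection of the optimal adjoint is also known; see Bonnans and Silva [1] for interior penalties. The two-sided estimate (6) is what yields lower bounds here. □

**Remark 2** Feasibility for small positive $s$, the advantage of (2) stressed in [6], is compatible with first order. Let $\psi=0$ on $(-\infty,-1]$ and $\psi(0)>\|\bar\lambda\|_\infty$. Then $-s\le r_s\le0$, so $\|u(s)-\bar u\|_\infty\le C_0s$. By (4), $u(s)\le b$ for small $s$. □

## 3 Control Reduction and Mesh Dependence

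In this section $\Omega$ is a convex polygon, $b$ is Lipschitz on $\bar\Omega$ and $\psi$ is given by (2). Let $V_h$ be the continuous piecewise linear functions on a shape regular, quasi-uniform family of triangulations with mesh size $h$. The control reduced system is

$$
\begin{aligned}
a(v_h,\varphi)&=(y_h-q,\varphi)&&\forall\varphi\in V_h,\\
a(y_h,\varphi)&=\int u_h\varphi\,d\mu_h&&\forall\varphi\in V_h,\qquad u_h:=b+\pi_s(-v_h-\alpha b),
\end{aligned}\tag{12}
$$

for $y_h,v_h\in V_h$. We consider two choices of $\mu_h$.

- *Exact integration:* $\mu_h=dx$. This is system (37) of [6], a variational discretization in the sense of Hinze [10].
- *Quadrature:* $\mu_h$ is the sum of point masses obtained by using on every triangle a fixed rule that has positive weights and is exact for constants. The vertex and barycentre rules are examples.

Let $G_hf\in V_h$ be the Galerkin approximation of $Sf$. Then (12) is the optimality system of the penalized problem (3) for $(\mu,G)=(\mu_h,G_h)$. The associated quantities are denoted by $u_h(s),\bar u_h,w_h,m_h,A_h,I_h,K_h$, and $\|\cdot\|_p$ refers to $\mu_h$. The index $h=0$, or no index, refers to (1).

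The function $G_h^*e$ is the element $y_h\in V_h$ with $a(y_h,\varphi)=\int e\varphi\,d\mu_h$, and $\|\varphi\|_2\le C\|\varphi\|$ on $V_h$. Together with the standard $L_2$, interpolation and inverse estimates [2], this gives

$$
\|G_hf-Sf\|_C\le Ch\|f\|,\qquad\|G_h^*e\|_{H^1}\le C\|e\|_2.\tag{13}
$$

In particular $\kappa$ and $C_0$ can be chosen independently of $h$.

We also use the interior estimate of Schatz and Wahlbin [13]. For $\Omega'\Subset\Omega''\Subset\Omega$, small $h$ and the nodal interpolation $i_h$, it states that
$$\|Sf-G_hf\|_{W^{1,\infty}(\Omega')}\le C\big(\|Sf-i_hSf\|_{W^{1,\infty}(\Omega'')}+\|Sf-G_hf\|\big).$$
Interior $H^3$ regularity and $H^3\hookrightarrow C^{1,1/2}$ then give

$$
\|Sf\|_{W^{1,\infty}(\Omega')}\le C\|f\|_{H^1},\qquad\|Sf-G_hf\|_{W^{1,\infty}(\Omega')}\le Ch^{1/2}\|f\|_{H^1}.\tag{14}
$$

**Lemma 4** *There is $\beta=Ch^{1/2}$, with $C$ uniform for $q$ in bounded subsets of $L_\infty(\Omega)$, such that $|w_h(x')-w(x)|\le\beta$ whenever $x,x'$ lie in the same closed triangle. Consequently,*

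$$
|\{\beta\le w<\varepsilon-\beta\}|\le m_h(\varepsilon)\le|\{-\beta\le w<\varepsilon+\beta\}|.\tag{15}
$$

**Proof:** The inequality $\hat J(\bar u)\le\hat J(b)$ and (4) bound $w$ and $\bar u$ in $C^{0,1/2}(\bar\Omega)$. By (13) and the Hölder continuity of $\bar u\,Sf$,
$$|(G_h^*\bar u-S\bar u,f)|=\Big|\int\bar u\,G_hf\,d\mu_h-\int_\Omega\bar u\,Sf\,dx\Big|\le Ch^{1/2}\|f\|.$$
Hence $\hat w:=G_h(q-G_h^*\bar u)-\alpha b$ satisfies $\|\hat w-w\|_C\le Ch^{1/2}$.

For $e:=\bar u_h-\bar u$ we have $w_h=\hat w-K_he$ and $e=D(w_h-w)$, with a difference quotient $D$ of $\pi_0$. Lemma 1 with $r=D(\hat w-w)$ gives $\|K_he\|_C\le Ch^{1/2}$. With the Hölder continuity of $w$ this proves the first claim. Since the rule on each triangle has total weight equal to its area, (15) follows by summing over triangles. ■

**Theorem 4** *Let the bound be partly active in (1), and let $\delta>0$. For both choices of $\mu_h$ there is $c>0$ such that*
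$$\|u_h(s)-\bar u_h\|_2\ge c\,s\,|\ln(s+h^3)|^{1/2}$$
*for all small $s$ and $h$. With exact integration, for each fixed small $h$ there is moreover $c_h>0$ such that $\|u_h(s)-\bar u_h\|\ge c_hs|\ln s|^{1/2}$ for all small $s$.*

**Proof:** By (10) and (15), $m_h(\varepsilon)\ge c_0\varepsilon/2$ on $[4\beta,\varepsilon_0]$. Also $s+4\beta\le C(s+h^3)^{1/6}$. The first claim follows from (11) and Lemma 2(i).

For small $h$ the Lipschitz function $w_h$ takes both signs. If $\mu_h=dx$, the proof of Lemma 3 applies to $w_h$, so (11) can be used with $\varepsilon_1=0$. ■

Thus a first order estimate needs a constant of size at least $c|\ln h|^{1/2}$. With exact integration it fails even on a fixed mesh.

We now determine the leading term under quadrature. Some targets must be excluded: by Theorem 2, a single quadrature point with $w_h=0$ limits the order on that mesh to $2/3$. We therefore take

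$$
q=q_0+\sum_{k=1}^\infty\xi_kf_k .\tag{16}
$$

Here $q_0\in L_\infty(\Omega)$ is arbitrary, and the $\xi_k$ are independent and uniformly distributed on $[-1,1]$. The $f_k$ form a basis of the space of polynomials, scaled so that $\sum_k\|f_k\|_C<\infty$. This sum may be arbitrarily small. From now on $\mu_h$ is a quadrature measure whenever $h>0$.

For any two targets $q$ and $q+f$, put $z:=w_h(q+f)-w_h(q)$ and $e:=\bar u_h(q+f)-\bar u_h(q)$. Then

$$
z=G_hf-K_he,\qquad e=Dz,\tag{17}
$$

where $D$ is the difference quotient of $\pi_0$ between $w_h(q)$ and $w_h(q+f)$. Where these values coincide, we take the right derivative. Lemma 1 with $r=DG_hf$ yields

$$
\|e\|_2+\|z-G_hf\|_C\le C_1\|G_hf\|_2,\qquad\|z\|_C\le C\|f\|,\tag{18}
$$

with constants independent of $q$ and $h$.

For Borel sets $Y\subset\bar\Omega$ define
$$F_h^Y(\varepsilon):=\frac{\mu_h(Y\cap\{0\le w_h<\varepsilon\})}\varepsilon,\qquad A_h^Y:=\sup_{\varepsilon>0}\frac{\mu_h(Y\cap\{|w_h|<\varepsilon\})}\varepsilon .$$
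The superscript is omitted if $Y=\bar\Omega$. By (18), $A_h^Y$ is lower semicontinuous in $q$, and hence measurable.

**Lemma 5** *There is $C$ such that, for all small $h\ge0$, all $Y$ and all $L>0$,*
$$\mathbb P(A_h^Y>L)\le C\mu_h(Y)/L .$$

**Proof:** On a bounded Lipschitz domain the Robin Laplacian generates a strongly continuous semigroup on $C(\bar\Omega)$ (Warma [16]). Its domain is therefore dense, and so $S$ maps the polynomials onto a dense subspace of $C(\bar\Omega)$.

Given $x_0\in\bar\Omega$, we can thus choose a polynomial $g$ with $Sg(x_0)>2$ and $C_1\|Sg\|<1$. For small $h$ we have $C_1\|G_hg\|_2\le1$, and $G_hg\ge2$ on a fixed neighbourhood $X$ of $x_0$ in $\bar\Omega$. Finitely many such sets cover $\bar\Omega$, so we may assume $Y\subset X$.

By (18), for $x\in X$ the continuous function $t\mapsto w_h(q+tg)(x)$ has difference quotients at least $1$. It has a unique zero $\theta(x)$, which depends continuously on $x$, and
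$$|w_h(q+tg)(x)|\ge|t-\theta(x)|.$$
Let $\nu$ be the image of $\mu_h|_Y$ under $\theta$. Then
$$A_h^Y(q+tg)\le\sup_{\varepsilon>0}\varepsilon^{-1}\nu\big((t-\varepsilon,t+\varepsilon)\big).$$
By the Hardy–Littlewood maximal inequality, the right side exceeds $L$ on a set of $t$ of length at most $C\mu_h(Y)/L$.

Choose $N$ with $g\in\operatorname{span}\{f_1,\dots,f_N\}$, and fix the $\xi_k$ with $k>N$. Fubini's theorem in $[-1,1]^N$, along the lines parallel to $g$, completes the proof. ■

The next lemma compares $F_h^Y$ at two scales. It remains useful for $h^2\ll\varepsilon\ll h$, where (15) says nothing.

**Lemma 6** *Every $x_0\in\Omega$ is the centre of a disc $X$ with the following property. For each $L$ there is $C$ such that, for all small $h\ge0$, all Borel sets $Y\subset X$ and $0<\varepsilon\le\varepsilon'\le1$,*
$$\mathbb E\Big[\big(F_h^Y(\varepsilon)-F_h^Y(\varepsilon')\big)^2\,\mathbf 1_{\{A_h\le L\}}\Big]\le C\Big(\frac{h^2}\varepsilon+(\varepsilon')^{1/4}\Big).$$

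**Proof:** *Step 1: nearly affine perturbations of $w_h$.* Fix a disc $\Omega'\Subset\Omega$ about $x_0$ of radius at most $1$, and put $\|v\|_*:=\|v\|_C+\operatorname{Lip}(v;\Omega')$. By (13) and (14), $\|K_he\|_*\le C\|e\|_2$. So (17) and (18) give
$$\|z-G_hf\|_*\le C_2\|G_hf\|_2 .$$

Choose $\zeta\in C_c^\infty(\Omega')$ with $0\le\zeta\le1$ and $\zeta=1$ on a disc $X$ about $x_0$. We take its support so small that $C_2\|\zeta\|$ is small. For affine functions $\ell$ put $|\ell|:=|\ell(x_0)|+|\nabla\ell|$. For three basis functions $\ell$, approximate $-\Delta(\zeta\ell)$ in $H^1(\Omega)$ by polynomials $g_\ell$, and extend $\ell\mapsto g_\ell$ linearly.

We have $S(-\Delta(\zeta\ell))=\zeta\ell$. By (13) and (14), the choices can therefore be made so that $\|G_hg_\ell-\zeta\ell\|_*\le|\ell|/8$ and $C_2\|G_hg_\ell\|_2\le|\ell|/8$ for all small $h$. Then, for every target $q$,

$$
\|w_h(q+g_\ell)-w_h(q)-\zeta\ell\|_*\le|\ell|/4 .\tag{19}
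$$

*Step 2: second differences.* Let $A_h(q^*)\le L$, and let $q,\ q+f,\ \tilde q,\ \tilde q+f$ be within $L_2$ distance $\eta$ of $q^*$. Write (17) for both pairs, using tildes for the second.

By (18), all four switching functions have the same strict sign outside $\{|w_h(q^*)|\le C\eta\}$. Hence $D=\tilde D$ outside a set of $\mu_h$-measure at most $CL\eta$. Moreover,
$$z-\tilde z=-K_h(e-\tilde e),\qquad(e-\tilde e)+\tilde DK_h(e-\tilde e)=(D-\tilde D)z .$$
Lemma 1 and (18) give

$$
\|z-\tilde z\|_C\le\kappa^2\|(D-\tilde D)z\|_1\le CL\eta\|f\|.\tag{20}
$$

*Step 3: pairs of points.* Choose $N$ so that all $g_\ell$ lie in $\operatorname{span}\{f_1,\dots,f_N\}$. Fix the $\xi_k$ with $k>N$ and identify targets with points $\xi\in\mathbb R^N$. The constants below do not depend on the fixed values. Put
$$\mathcal G:=\{\xi\in[-1,1]^N:A_h\le L\},\qquad R:=(\varepsilon')^{1/4},\qquad\chi(\xi):=\big[1-R^{-2}\operatorname{dist}(\xi,\mathcal G)\big]_+ ,$$
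where we may assume $\mathcal G\neq\emptyset$. The function
$$\gamma:=\varepsilon^{-1}\mathbf 1_{[0,\varepsilon)}-(\varepsilon')^{-1}\mathbf 1_{[0,\varepsilon')}$$
satisfies $\int\gamma=0$, $\int|\gamma|\le2$ and $\int\gamma^2\le1/\varepsilon$. The conditional expectation to be estimated is at most
$$\int_Y\int_Yk(x,x')\,d\mu_h\,d\mu_h,\qquad k(x,x'):=\int_{\mathbb R^N}\chi\,\gamma(w_h(x))\,\gamma(w_h(x'))\,d\xi .$$
With $d:=|x-x'|$ we claim that

$$
|k|\le\frac C\varepsilon\ \text{ always},\qquad|k|\le\frac Cd\ \text{ if }d>0,\qquad|k|\le\frac{CR}d\ \text{ if }d\ge R.\tag{21}
$$

For $\ell\equiv1$, estimate (19) shows that $w_h(x)$ has difference quotients at least $3/4$ in the direction $g_\ell$. Since $\chi$ is supported in $[-2,2]^N$, we get $\int\chi\,\gamma(w_h(x))^2d\xi\le C/\varepsilon$. The Cauchy–Schwarz inequality gives the first bound.

Let $d>0$. For $t\in\mathbb R^2$ define
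$$\ell_t(y):=t_1+t_2\frac{(y-x)\cdot(x'-x)}d,\qquad\Lambda v:=\Big(v(x),\frac{v(x')-v(x)}d\Big),\qquad H(t):=\Lambda w_h(q+g_{\ell_t}).$$
We have $\Lambda\ell_t=t$ and $|\ell_t|\le2(|t_1|+|t_2|)$. By (19), $H-\mathrm{id}$ has Lipschitz constant at most $1/2$ in the norm $|t_1|+|t_2|$. Hence $H$ is a bi-Lipschitz bijection of $\mathbb R^2$, and $\det H'\ge1/4$ almost everywhere.

Slice $\mathbb R^N$ into the parallel planes $\{q+g_{\ell_t}:t\in\mathbb R^2\}$. The area factor of this parametrization is uniformly bounded, and only a bounded set of orthogonal coordinates contributes to $k$. On each plane, the substitution $p=H(t)$ turns the integral into

$$
\int_{\mathbb R^2}\Theta(p)\,\gamma(p_1)\,\gamma(p_1+d\,p_2)\,dp,\qquad\Theta:=\frac\chi{\det H'}\circ H^{-1}.\tag{22}
$$

The product $\gamma(p_1)\gamma(p_1+d\,p_2)$ has integral zero and $L_1$ norm at most $4/d$. Since $0\le\Theta\le4$, the second bound in (21) follows.

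Now let $d\ge R$. The support of this product and its preimage $Q$ under $H$ have diameter at most $C\varepsilon'/d\le CR^3$. So $\chi$ oscillates by at most $CR$ on $Q$. If $\chi$ vanishes on $Q$, then (22) is zero. Otherwise all targets belonging to $Q$ are within distance $CR^2$ of one point of $\mathcal G$. Apply (20) to difference quotients of $H$ at two points of differentiability in $Q$. This shows that $H'$ oscillates by at most $CLR^2/d\le CLR$ there. Thus, on the support of the product, $\Theta$ differs from a constant by at most $CR$. The constant contributes nothing to (22), which proves the third bound.

*Step 4: summation.* Discs of radius $r\ge h$ have $\mu_h$-measure at most $Cr^2$. A dyadic decomposition gives $\int_{\{h<d\le r\}}d^{-1}d\mu_h(x')\le Cr$. By (21), the pairs with $d\le h$ contribute at most $Ch^2/\varepsilon$. The pairs with $h<d<R$ contribute at most $CR$, and so do the remaining ones. ■

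**Theorem 5** *Let $\Omega$ be a convex polygon, $b$ Lipschitz and $q$ given by (16). Almost surely the limit*
$$M:=\lim_{\varepsilon\to0+}\varepsilon^{-1}|\{0\le w<\varepsilon\}|$$
*exists and is finite, and it is positive if the bound is partly active. On the event $\{\|\bar\lambda\|_\infty<2\delta\}$, the penalty (2) satisfies*
$$\frac{\|u(s)-\bar u\|^2}{s^2|\ln s|}\longrightarrow\frac{\delta M}3\qquad\text{almost surely as }s\to0+ .$$
*On the same event, the discretization (12) with quadrature satisfies*
$$\frac{\|u_h(s)-\bar u_h\|_2^2}{s^2\,|\ln(s+h^3)|}\longrightarrow\frac{\delta M}3\qquad\text{in probability as }s,h\to0+,$$
*with no relation imposed between $s$ and $h$.*

**Proof:** For $\eta>0$ let $Y_0:=\{x\in\bar\Omega:\operatorname{dist}(x,\Gamma)<\eta\}$. Split the compact set $\bar\Omega\setminus Y_0$ into finitely many Borel sets $Y_j$, $j\ge1$, each contained in a disc from Lemma 6. By Lemma 5, $A<\infty$ almost surely, and

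$$
\mathbb P\Big(\sup_\varepsilon F_h^{Y_0}(\varepsilon)>t\Big)\le C(\eta+h)/t\qquad\forall t>0.\tag{23}
$$

First let $h=0$, and put $\varepsilon_k:=k^{-16}$. For $j\ge1$, Lemma 6 gives
$$\mathbb E\big[|F_0^{Y_j}(\varepsilon_{k+1})-F_0^{Y_j}(\varepsilon_k)|\,\mathbf 1_{\{A\le L\}}\big]\le Ck^{-2}.$$
Hence $F_0^{Y_j}(\varepsilon_k)$ converges almost surely. The function $\varepsilon F_0^{Y_j}(\varepsilon)$ is monotone and $\varepsilon_{k+1}/\varepsilon_k\to1$, so $F_0^{Y_j}(\varepsilon)$ converges as $\varepsilon\to0+$.

It follows that $\limsup F_0-\liminf F_0\le\sup_\varepsilon F_0^{Y_0}(\varepsilon)$ almost surely. Letting $\eta\to0$ in (23) shows that $M$ exists, and clearly $M\le A$. Lemma 3 gives its positivity for partly active bounds. Theorem 3(ii) gives the first asymptotic formula.

Next we prove that

$$
F_h(\varepsilon)\to M\ \text{ in probability}\qquad\text{if }\ h\to0,\quad\varepsilon\to0,\quad h^2/\varepsilon\to0 .\tag{24}
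$$

By (15),
$$m(h^{1/4}-\beta)-A\beta\le m_h(h^{1/4})\le m(h^{1/4}+\beta)+A\beta .$$
Since $\beta=Ch^{1/2}$, this shows that $F_h(h^{1/4})\to M$ almost surely. Now apply Lemma 6 to the two scales $\varepsilon$ and $h^{1/4}$, and use $\mathbb P(A_h>L)\le C/L$. For $j\ge1$ we obtain $F_h^{Y_j}(\varepsilon)-F_h^{Y_j}(h^{1/4})\to0$ in probability. The contribution of $Y_0$ is controlled by (23), in which $\eta$ is arbitrary. This proves (24).

Finally, consider the events
$$E_{L,h}:=\{A\le L,\ \ A_h\le L,\ \ \max w\le2\delta-2/L\}.$$
As $L\to\infty$, the probability of $\{\|\bar\lambda\|_\infty<2\delta\}\setminus E_{L,h}$ tends to zero uniformly for small $h$. It therefore suffices to work on $E_{L,h}$ with $L$ fixed. There $w_h\le2\delta-1/L$ for small $h$, so Lemma 2 applies with uniform constants.

Every quadrature point has mass at least $ch^2$. Hence $A_h\le L$ forces $m_h(\varepsilon)=0$ for $\varepsilon<ch^2/L$. Since also $F_h\le L$, the lower limit $s^{2/3}$ in Lemma 2(iii) may be replaced by
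$$\sigma:=(s+h^3)^{2/3}$$
at the cost of an error $O(1)$. The substitution $\varepsilon=\sigma^\theta$ gives
$$\frac{I_h(s)}{|\ln(s+h^3)|}=\frac\delta3\int_0^1F_h(\sigma^\theta)\,d\theta+o(1)\qquad\text{uniformly on }E_{L,h}.$$

For $0<\theta<1$ we have $h^2/\sigma^\theta\le\sigma^{1-\theta}\to0$, so (24) applies. On $E_{L,h}$ both $F_h$ and $M$ are at most $L$. Bounded convergence therefore yields
$$\int_0^1\mathbb E\big[|F_h(\sigma^\theta)-M|\,\mathbf 1_{E_{L,h}}\big]\,d\theta\to0 .$$
Lemma 2(ii) now gives the second formula. ■

**Remark 3** The transition occurs at $s\approx h^3$. For $s\le h^3$ and $M>0$ the leading term of the error is $s\,(\delta M|\ln h|)^{1/2}$. This is first order in $s$, and the constant grows only by the factor $\sqrt2$ when $h$ is replaced by $h^2$. Such growth could easily look like mesh independence in a computation. Since [6] does not say how the nonlinear term was integrated, this is only a possible explanation of the observations reported there. □

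**Remark 4** Averaging over a parameter to obtain the kernel $1/|x-x'|$ is the idea of Kaufman's proof [11] of Marstrand's projection theorem. Peres and Schlag [12] extended it to nonlinear families with Hölder continuous derivatives. Here $w_h$ is only piecewise affine in the target, and (20) takes the place of that regularity. Qualitative genericity results for bang-bang controls, related in spirit to Lemma 5, are given in [3]. □

## 4 Examples

**Example 1** The first test problem of [6] has $\Omega=(0,1)^2$, $q=x_1+x_2$ and the bounds $-4\le u\le12$. Let both bounds be penalized by (2), with any $\delta>0$. We show that
$$\|u(s)-\bar u\|\ge c\,s|\ln s|^{1/2}\qquad\text{for small }s$$
whenever the unconstrained minimizer $u_\alpha$ is infeasible.

This hypothesis holds for all small $\alpha$. Indeed, $Su_\alpha\to q$ as $\alpha\to0$, because $S$ has dense range. If $u_\alpha$ were feasible along a null sequence, a weak limit $u$ would satisfy $Su=q$. Then $u=-\Delta q=0$ and so $q=0$, which is false.

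The function $y_1:=S1$ satisfies $\int_\Gamma y_1=1$, and therefore
$$\int_\Omega y_1=a(y_1,y_1)\ge\int_\Gamma y_1^2\ge\tfrac14 .$$
Since $\int_\Omega q=1$, each of the constant controls $12$ and $-4$ has $\|Su-q\|\ge2$. Their costs exceed $\hat J(0)=7/12$, so neither is optimal.

The control $\bar u$ is the projection of $p/\alpha$ onto $[-4,12]$, where $p:=S(q-S\bar u)$. As $\bar u\ne u_\alpha$, one of the functions $p-12\alpha$ and $-4\alpha-p$ is positive somewhere. By the preceding paragraph, it is also negative somewhere. Suppose that it is $w:=p-12\alpha$; the other case is symmetric. The proof of Lemma 3 and (11) give $I(s)\ge c|\ln s|$.

With two bounds, $\pi_s$ is replaced by the inverse $\tilde\pi_s$ of
$$t\mapsto\alpha t+\psi(t/s)-\psi\big(-(16+t)/s\big).$$
Its difference quotients lie in $[0,1/\alpha]$, so Lemma 1 still applies, with $r=\tilde\pi_s(w)$ on $\{w\ge0\}$. On this set $\tilde\pi_s(w)\ge\pi_s(w)\ge-\rho_s$, with $\rho_s$ from the proof of Theorem 2. By (9) the additional term is $O(s^2)$ there, so $\tilde\pi_s(w)=\pi_s(w)+O(s^2)$. Hence
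$$C_0\|u(s)-\bar u\|\ge sI(s)^{1/2}-Cs^2,$$
which proves the claim.

**Example 2** Let $\Omega=(0,1)^2$, $b=(\tfrac12-x_1)/\alpha$ and $q=S\min\{b,0\}$. By (4), $\bar u=\min\{b,0\}$ and $w=x_1-\tfrac12$. Thus $A=2$ and $M=1$. For every $\delta>1/4$, Theorem 3 gives
$$\|u(s)-\bar u\|\sim s\,\big(\tfrac\delta3|\ln s|\big)^{1/2}.$$

**Example 3** Let $b=0$ and $q=-\Delta w$, where $w\in C_c^\infty(\Omega)$ is nonnegative and not identically zero. Then $\bar u=0$, and $w$ is both the switching function and the multiplier. The set $\{w=0\}$ has positive measure. For $2\delta\ge\max w$, Theorem 2 gives
$$c\,s^{2/3}\le\|u(s)-\bar u\|\le C\,s^{2/3}\qquad\text{for small }s.$$
So the exponent $1/2$ in Theorem 3 of [6] can be raised to $2/3$ and no further, even for smooth data.
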